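\documentclass[preprint,3p,sort&compress,10pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mods}[1]{\llbracket #1\rrbracket}
\newcommand{\A}{\mathcal{A}}
\newcommand{\IC}[1]{\textup{(IC#1)}}
\newcommand{\ICs}[1]{\textup{(IC$_{\mathrm{#1}}$)}}
\DeclareMathOperator{\Bel}{Bel}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\begin{frontmatter}

\title{Informational Economy and the Logic of Iterated Belief Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
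Contraction is meant to give up as few beliefs as possible, whereas iteration principles for contraction are meant to preserve conditional beliefs. We study how these demands interact over long sequences of contractions. Our measure is the number of worlds that an operator adds to the models of its beliefs, divided by the least number that suffices to remove all inputs of the sequence.

Consider $n$ atoms, a set of $m$ possible inputs, and a total preorder with $\ell+1$ levels that is refined by suitable random ranks. We prove that, with high probability, Spohn's ranking contraction keeps the ratio within $\ell n\log(8m)$ on all sequences at once. The same bound is attained by an operator that satisfies the four Darwiche--Pearl style principles and independence. For $m\ge 2^n$ and $\ell\log m\le 2^{n/2}$, it is worst-case optimal up to a constant factor among operators that preserve the order of countermodels. In contrast, on a fixed set of short inputs for which a quadratic ratio is attainable, natural and moderate contraction have an exponential ratio from every consistent state that believes a literal. So has every operator that obeys the first two principles and whose rule of change is determined, over all signatures, by universal postulates. Thus the accepted iteration principles are compatible with informational economy, but no completion of them to a unique rule by universal postulates is.
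\end{abstract}

\end{frontmatter}

\section{Introduction}

The theory of contraction by Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{AGM} is usually motivated by informational economy: an agent should not give up more beliefs than necessary (see \cite{Rott} for a critical discussion). Iterated change brought a second ideal, the preservation of conditional beliefs. Boutilier \cite{Bou} proposed to preserve as many of them as possible, and Darwiche and Pearl \cite{DP} replaced this proposal by four weaker principles.

For contraction, four corresponding principles were given by Chopra, Ghose, Meyer and Wong \cite{CGMW} and by Konieczny and Pino P\'erez \cite{KPP}. Sauerwald, Kern-Isberner and Beierle \cite{SKB} expressed them by \emph{contractionals}, the conditionals that belong to contraction. They did the same for a contraction analogue of independence \cite{JT}, and for natural and moderate contraction \cite{RNO}. They also observed that the four principles admit trivial operators, which discard as much as AGM allows. So we know which conditional beliefs each principle protects, but not what this protection costs in plain beliefs.

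In this article, we determine that cost. The \emph{loss} of a sequence of contractions is the number of worlds added to the models of the agent's beliefs. We compare it with the least loss that removes all inputs of the sequence, and call the worst quotient the \emph{loss ratio}. Let there be $n$ atoms and $m$ possible inputs.

First, we show that Spohn's ranking contraction \cite{Spohn,HS} is economical without any modification. Take any total preorder with $\ell+1$ levels and refine it by geometrically distributed ranks. With high probability, the loss ratio from the resulting state is at most $\ell n\log(8m)$. The random choice is made once. The bound then holds for all sequences, even those chosen with full knowledge of the state. Variants of this result cover independence, operators whose states are mere total preorders, and weighted measures of information.

Second, we show for a wide range of parameters that the bound is optimal up to a constant factor. The factor $\ell$ is the price of the principle that preserves the order of the countermodels of the input.

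Third, we prove that natural and moderate contraction have an exponential loss ratio from every state that believes a literal. The inputs used are conjunctions of at most four clauses. The same bound holds whenever the state is only a belief set and the first of the four principles is satisfied.

Fourth, we show that other postulates would not help. Suppose that a set of universal postulates contains the first two principles and determines the posterior preorder from the prior preorder and a believed input. Then every operator satisfying it obeys the same exponential lower bound. The set may be infinite, and contractionals may be nested to any depth.

\medskip\noindent
The main contributions are therefore:
\begin{itemize}
\item the bound $\ell n\log(8m)$ for ranking contraction from randomly refined states (Theorem~\ref{thm:upper});
\item a matching lower bound for $n\ge24$, $m\ge2^n$ and $\ell\log m\le2^{n/2}$ (Theorem~\ref{thm:lower});
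\item an exponential gap between what the accepted iteration principles allow and what any completion of them by universal postulates allows (Theorems~\ref{thm:decisive} and~\ref{thm:sep}).
\end{itemize}

Our starting point is that iterated contraction is an online hitting set problem. For that problem, Alon, Awerbuch, Azar, Buchbinder and Naor \cite{AAABN} obtained the ratio $O(n\log m)$, in our notation. Their algorithm is not required to choose by a preorder or to obey any iteration principle. In this reading, ranking contraction is the primal--dual algorithm of Bar-Yehuda and Even \cite{BE}. Geometric ranks play the role of the weight doubling and the random thresholds in \cite{AAABN,BN}. Rounding against partially adaptive inputs is studied in \cite{BEV}, and choosing by one fixed order in \cite{ES}. Within belief change, Kelly \cite{Kelly} compared revision operators by a different long-run criterion, their power to learn. The case analysis in Section~\ref{sec:decisive} resembles Chandler and Booth's classification of elementary revision operators \cite{CB}.

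Sections~\ref{sec:logic} and~\ref{sec:states} contain the background, and Section~\ref{sec:loss} defines the loss ratio. Upper bounds are proved in Section~\ref{sec:upper}, and their optimality is the topic of Section~\ref{sec:lower}. Section~\ref{sec:exp} gives the exponential lower bounds, and Section~\ref{sec:concl} concludes. Two longer proofs are in the appendix.

\section{Background on Logic, Preorders and Ranks}\label{sec:logic}

We use a propositional language $\mathcal L$ with $n$ atoms. Its set of $2^n$ worlds is $\Omega$, and $\mods\alpha$ is the set of models of $\alpha$. The elements of $\mods{\neg\alpha}$ are the \emph{countermodels} of $\alpha$. Logarithms have base $2$, and $[q]=\{1,\dots,q\}$. All numerical bounds assume $n\ge3$.

A total preorder $\le$ on $\Omega$ has strict part $<$ and symmetric part $\simeq$. We write $\min(S,\le)$ for the set of minimal elements of $S$. The classes of $\simeq$, in increasing order, are the \emph{levels} $L_0,\dots,L_\ell$, and $\ell$ is the \emph{height} of $\le$.

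A \emph{ranking function} is a map $\kappa:\Omega\to\mathbb N$ that takes the value $0$. It induces a total preorder $\le_\kappa$ by comparison of ranks. For consistent $\alpha$, let $\kappa(\alpha)$ be the least rank of a model of $\alpha$.

\section{Contraction and Epistemic States}\label{sec:states}

We work in the framework of \cite{DP,SKB}. Each state $\Psi$ in a set $\mathcal E$ has a deductively closed belief set $\Bel(\Psi)$ with set of models $\mods\Psi$, and $\Psi\models\alpha$ means $\alpha\in\Bel(\Psi)$. Contraction preserves consistency, and \emph{all states are assumed to be consistent}.

\subsection{AGM Contraction}

An \emph{AGM contraction operator} is a map $\div:\mathcal E\times\mathcal L\to\mathcal E$ that satisfies the AGM postulates for epistemic states. We need only their semantic form.

\begin{proposition}[\cite{KPP}]\label{prop:agm}
A map $\div$ is an AGM contraction operator if and only if there are total preorders $\le_\Psi$ such that, for all $\Psi$ and $\alpha$,
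\begin{equation}\label{eq:agm}
\mods\Psi=\min(\Omega,\le_\Psi)\qquad\text{and}\qquad
\mods{\Psi\div\alpha}=\mods\Psi\cup\min(\mods{\neg\alpha},\le_\Psi).
\end{equation}
\end{proposition}

The preorders are unique, as one sees from inputs with two countermodels. From now on, \emph{operator} means AGM contraction operator. A state $\Psi$ accepts the contractional $[\,\gamma\,|\,\beta\,]$ if $\Psi\div\beta\models\gamma$.

\subsection{Iteration Principles}

We consider the following principles in their relational form \cite{CGMW,KPP,RNO,SKB}:
\begin{description}
\item[\normalfont\IC1] if $\omega_1,\omega_2\models\alpha$, then $\omega_1\le_\Psi\omega_2\Leftrightarrow\omega_1\le_{\Psi\div\alpha}\omega_2$
\item[\normalfont\IC2] if $\omega_1,\omega_2\models\neg\alpha$, then $\omega_1\le_\Psi\omega_2\Leftrightarrow\omega_1\le_{\Psi\div\alpha}\omega_2$
\item[\normalfont\IC3] if $\omega_1\models\neg\alpha$ and $\omega_2\models\alpha$, then $\omega_1<_\Psi\omega_2\Rightarrow\omega_1<_{\Psi\div\alpha}\omega_2$
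\item[\normalfont\IC4] if $\omega_1\models\neg\alpha$ and $\omega_2\models\alpha$, then $\omega_1\le_\Psi\omega_2\Rightarrow\omega_1\le_{\Psi\div\alpha}\omega_2$
\item[\normalfont\ICs{ind}] if $\omega_1\models\neg\alpha$ and $\omega_2\in\mods\alpha\setminus\mods\Psi$, then $\omega_1\le_\Psi\omega_2\Rightarrow\omega_1<_{\Psi\div\alpha}\omega_2$
\item[\normalfont\ICs{nc}] if $\omega_1,\omega_2\notin\mods{\Psi\div\alpha}$, then $\omega_1\le_\Psi\omega_2\Leftrightarrow\omega_1\le_{\Psi\div\alpha}\omega_2$
\item[\normalfont\ICs{mc}] if $\omega_1\models\neg\alpha$ and $\omega_2\in\mods\alpha\setminus\mods{\Psi\div\alpha}$, then $\omega_1<_{\Psi\div\alpha}\omega_2$
\end{description}
\emph{Natural contraction} is defined by \ICs{nc}, and \emph{moderate contraction} by \IC1, \IC2 and \ICs{mc}. Each of the seven principles is equivalent to a postulate on contractionals \cite{SKB}. In particular, \IC1 and \IC2 are respectively equivalent to:
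\begin{description}
\item[\normalfont(IC1$^{\mathrm{cond}}$)] if $\neg\alpha\models\beta$, then $\Psi\div\alpha\models[\,\alpha\to\gamma\,|\,\beta\,]\Leftrightarrow\Psi\models[\,\alpha\to\gamma\,|\,\beta\,]$
\item[\normalfont(IC2$^{\mathrm{cond}}$)] if $\alpha\models\beta$, then $\Psi\div\alpha\models[\,\neg\beta\to\gamma\,|\,\beta\,]\Leftrightarrow\Psi\models[\,\neg\beta\to\gamma\,|\,\beta\,]$
\end{description}

\emph{Ranking contraction} \cite{Spohn,HS} has the ranking functions as its states, with $\mods\kappa=\kappa^{-1}(0)$. It is given by
\[
(\kappa\div\alpha)(\omega)=
\begin{cases}
\kappa(\omega)-\kappa(\neg\alpha)&\text{if }\omega\models\neg\alpha,\\
\kappa(\omega)&\text{otherwise.}
\end{cases}
\]
All countermodels are lowered by the same amount. Hence \eqref{eq:agm} and \IC1--\IC4 hold for the preorders $\le_\kappa$.

\section{The Loss of Iterated Contraction}\label{sec:loss}

By \eqref{eq:agm}, the set of models only grows along a sequence of contractions. We call a world \emph{admitted} once it has been added to this set. A belief set with $k$ models contains $2^{2^n-k}$ formulas up to equivalence. Thus every admitted world halves the number of beliefs.

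A \emph{repertoire} is a finite non-empty set $\A$ of non-tautological formulas. For a sequence $\sigma=(\alpha_1,\dots,\alpha_T)$ over $\A$, we write $\Psi\div\sigma$ for $\Psi\div\alpha_1\div\dots\div\alpha_T$. A set $H\subseteq\Omega$ is a \emph{solution} for $\Psi$ and $\sigma$ if every $\alpha_t$ has a countermodel in $\mods\Psi\cup H$. Solutions describe the ways of removing all inputs at once, as in package contraction \cite{FH}.

\begin{definition}[loss ratio]
Let $\loss(\Psi,\sigma)=|\mods{\Psi\div\sigma}\setminus\mods\Psi|$, and let $\opt(\Psi,\sigma)$ be the least size of a solution. The \emph{loss ratio} of $\div$ from $\Psi$ on $\A$ is the least $r\ge0$ such that
\[
\loss(\Psi,\sigma)\le r\cdot\opt(\Psi,\sigma)\quad\text{for every finite sequence $\sigma$ over $\A$.}
\]
\end{definition}

If $\opt(\Psi,\sigma)=0$, then no input is ever believed and the loss is $0$. So the ratio is well defined and less than $2^n$. For a repertoire of formulas of polynomial length, $\log|\A|$ is polynomial in $n$. The question is then whether the ratio is polynomial or exponential.

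\begin{example}
An investigator believes that $s_0$ is the culprit. She gives rank $1$ to the suspects $s_1,\dots,s_{100}$ and rank $3$ to a further suspect $h$. For $i=1,\dots,100$ she has to give up the belief that it was neither $s_i$ nor $h$. Admitting $h$ alone would meet all these demands. Natural contraction admits all of $s_1,\dots,s_{100}$ and never reconsiders $h$. Ranking contraction admits $s_1$, then $s_2$, then $s_3$ together with $h$, and nothing afterwards.
\end{example}

The example suggests that changing conditional beliefs can save plain beliefs later. The initial state matters as well. If all worlds outside $\mods\Psi$ are tied, every operator admits all countermodels of the first believed input. An upper bound must therefore allow ties to be broken. We say that $\Psi$ \emph{refines} a total preorder $\le$ if $\mods\Psi=L_0$ and $\omega<\omega'$ implies $\omega<_\Psi\omega'$. Prescribing only a belief set is the case of height $1$.

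\section{Economical Contraction Operators}\label{sec:upper}

Throughout this section, $\A$ is a repertoire with $m$ elements. Let $\xi(\omega)$, for $\omega\in\Omega$, be independent random variables with values in $[n]$ and
\[
\Pr[\xi(\omega)\le j]=2^{j-n}\qquad(j\in[n]).
\]

\begin{definition}[random refinement]
Let $\le$ have the levels $L_0,\dots,L_\ell$, where $\ell\ge1$. Its \emph{random refinement} is the ranking function $\kappa$ that is $0$ on $L_0$ and has $\kappa(\omega)=(i-1)n+\xi(\omega)$ for $\omega\in L_i$ with $i\ge1$.
\end{definition}

This function refines $\le$, and its values are at most $\ell n$. All our upper bounds rest on the next lemma. It says that a function with a short description cannot meet $\xi$ in many worlds without exceeding it somewhere.

\begin{lemma}\label{lem:key}
Fix a countable family of functions $c_i:\Omega\to\mathbb Z$ and numbers $b_i$ with $\sum_i2^{-b_i}\le1$. With probability at least $1-2^{-n}$, the following holds for all $i$:
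\[
\text{if $c_i\le\xi$ everywhere, then }\ |\{\omega\mid c_i(\omega)=\xi(\omega)\}|\le b_i+n+3 .
\]
\end{lemma}
\begin{proof}
Fix $i$ and write $c=c_i$. Let $z_\omega$ be $0$, $2$ or $1$ according as $\xi(\omega)$ is less than, equal to or greater than $c(\omega)$. Then
\[
\mathbb E z_\omega=1-\Pr[\xi(\omega)<c(\omega)]+\Pr[\xi(\omega)=c(\omega)].
\]
This is $1$ for $c(\omega)\le0$, it is $1+2^{1-n}$ for $c(\omega)=1$, and it is $0$ for $c(\omega)>n$. For $2\le c(\omega)\le n$ it is $1$, because both probabilities equal $2^{c(\omega)-1-n}$. By independence, $Z=\prod_\omega z_\omega$ satisfies
\[
\mathbb EZ\le(1+2^{1-n})^{2^n}\le e^2<8 .
\]
If the assertion fails for $i$, then $Z>2^{b_i+n+3}$. By Markov's inequality this has probability at most $2^{-b_i-n}$. Summing over $i$ proves the lemma.
\end{proof}

\subsection{Ranking Contraction}

For a word $v$ over $\A$, let $y_v(\omega)$ be the number of positions of $v$ that hold a formula false in $\omega$. The effect of an arbitrarily long sequence is described by a short word.

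\begin{lemma}\label{lem:word}
For every ranking function $\kappa$ and every sequence $\sigma$ over $\A$ there is a word $v$ over $\A$ such that $\kappa\div\sigma=\kappa-y_v$, and $|v|\le\sum_{h\in H}\kappa(h)$ for every solution $H$.
\end{lemma}
\begin{proof}
Let $d_t$ be the rank of $\neg\alpha_t$ just before step $t$. Let $v$ consist of $d_t$ copies of $\alpha_t$ for each $t$. Then $\kappa\div\sigma=\kappa-y_v$, and so $y_v\le\kappa$. Worlds of rank $0$ keep that rank. Hence, if $d_t>0$, then $\alpha_t$ has no countermodel in $\mods\kappa$ and must have one in $H$. It follows that $|v|\le\sum_{h\in H}y_v(h)\le\sum_{h\in H}\kappa(h)$.
\end{proof}

\begin{theorem}[Economy of Ranking Contraction]\label{thm:upper}
Let $\kappa$ be the random refinement of a total preorder of height $\ell\ge1$. With probability at least $1-2^{-n}$, the loss ratio of ranking contraction from $\kappa$ on $\A$ is at most $\ell n\log(8m)$.
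\end{theorem}
\begin{proof}
For each non-empty word $v$ over $\A$, let $c_v$ be $0$ on $L_0$, and let $c_v(\omega)=y_v(\omega)-(i-1)n$ for $\omega\in L_i$ with $i\ge1$. Put $b_v=|v|\log(2m)$. This family does not depend on $\xi$, and
\[
\sum_v2^{-b_v}=\sum_{D\ge1}m^D(2m)^{-D}=1 .
\]
Assume that the conclusion of Lemma~\ref{lem:key} holds for it.

Let $\sigma$ be any sequence, let $k=\opt(\kappa,\sigma)$, and take $v$ from Lemma~\ref{lem:word}. Then $|v|\le\ell nk$. If $v$ is empty, the loss is $0$. Otherwise $k\ge1$. From $y_v\le\kappa$ we get $c_v\le\xi$. A world outside $L_0$ is admitted exactly if $y_v(\omega)=\kappa(\omega)$, that is, if $c_v(\omega)=\xi(\omega)$. Since $n+3\le2n$, we obtain
\[
\loss(\kappa,\sigma)\le\ell nk\log(2m)+n+3\le\ell nk\log(8m).\qedhere
\]
\end{proof}

Neither the operator nor the distribution of $\kappa$ depends on $\A$.

\subsection{Adding Independence}

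Ranking contraction does nothing when the input is not believed, and therefore it violates \ICs{ind}. This can be repaired at no cost.

\begin{proposition}\label{prop:ind}
There is an operator that satisfies \IC1--\IC4 and \ICs{ind} and has the following property. Every total preorder of height $\ell\ge1$ is refined by a state from which the loss ratio on $\A$ is at most $\ell n\log(8m)$.
\end{proposition}
\begin{proof}
Fix a linear order $\lhd$ on $\Omega$. The states are the pairs $\Psi=(\kappa,K)$ with $\emptyset\ne K\subseteq\kappa^{-1}(0)$, and $\mods\Psi=K$. The lowest level of $\le_\Psi$ is $K$. The other worlds are ordered linearly, first by $\kappa$ and then by $\lhd$. Put
\[
\Psi\div\alpha=\bigl(\kappa\div\alpha,\ K\cup\min(\mods{\neg\alpha},\le_\Psi)\bigr).
\]
This is a state, because a $\le_\Psi$-minimal countermodel has least rank among the countermodels. Clearly \eqref{eq:agm} holds.

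Models of $\alpha$ keep their rank and their membership in $K$, which gives \IC1. If $K$ contains a countermodel, or $\alpha$ is a tautology, the state is unchanged. Otherwise the unique least countermodel joins $K$, and the other countermodels keep their rank differences. This gives \IC2.

Now let $\omega_1\models\neg\alpha$, $\omega_2\models\alpha$ and $\omega_1\le_\Psi\omega_2$. If $\omega_2\in K$, both worlds are in $K$ before and after the contraction. If $\omega_2\notin K$, then $\omega_1<_\Psi\omega_2$. In this case $\omega_2$ keeps its rank and is not admitted, while the rank of $\omega_1$ does not increase. So $\omega_1<_{\Psi\div\alpha}\omega_2$. This gives \IC3, \IC4 and \ICs{ind}.

Finally, take a ranking function $\kappa$ for which the bound of Theorem~\ref{thm:upper} holds, and start from $(\kappa,\kappa^{-1}(0))$. Every world admitted along $\sigma$ has rank $0$ in $\kappa\div\sigma$. So the loss is at most that of ranking contraction.
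\end{proof}

\subsection{Total Preorders as States}

Numerical ranks are not needed for a polynomial ratio. Let $\lambda_\Psi(\omega)$ be the index of the level of $\omega$ in $\le_\Psi$. We call an operator \emph{descending} if it satisfies \IC1 and \IC2, leaves the state unchanged on inputs that are not believed, and satisfies:
\begin{description}
\item[\normalfont\ICs{desc}] if $\Psi\models\alpha$, then $\lambda_{\Psi\div\alpha}(\omega)\le\lambda_\Psi(\omega)$ for all $\omega$, with strict inequality for $\omega\models\neg\alpha$\\
\emph{Explanation:} Every countermodel of a withdrawn belief gains at least one level, and no world loses one.
\end{description}
Here are two examples whose states are total preorders. \emph{Level contraction} applies ranking contraction to $\lambda_\Psi$ and keeps only the induced preorder. It satisfies \IC1--\IC4. \emph{Lexicographic contraction} \cite{RNO,BC} joins the $j$-th level of $\mods\alpha$ with the $j$-th level of $\mods{\neg\alpha}$, for each $j$. It is descending if we apply it to believed inputs only and otherwise keep the state.

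\begin{proposition}\label{prop:desc}
Let $\kappa$ be the random refinement of a total preorder of height $\ell\ge1$, and let $R=\ell n$. With probability at least $1-2^{-n}$, every descending operator has loss ratio at most $R(\log m+6R+9)$ on $\A$ from every state $\Psi$ with ${\le_\Psi}={\le_\kappa}$.
\end{proposition}
\begin{proof}
A strictly increasing partial map of $\{0,\dots,R\}$ into itself is determined by its domain and image. So there are at most $4^{R+1}$ such maps. A \emph{record} of length $T\ge1$ consists of one such map $f_0$ and, for each $t\in[T]$, a formula $\alpha_t\in\A$ and two such maps $f_t^+$ and $f_t^-$. There are at most $(64^{R+1}m)^T$ records of length $T$.

Given a record and a world $\omega$, let $g_\omega=f_T\circ\dots\circ f_1\circ f_0$. Here $f_t=f_t^+$ if $\omega\models\alpha_t$, and $f_t=f_t^-$ otherwise. Put $y(\omega)=g_\omega^{-1}(0)$ if this exists, and $y(\omega)=0$ if not. Define $c$ from $y$ as in the proof of Theorem~\ref{thm:upper}, and put $b=T(\log(2m)+6R+6)$. The numbers $2^{-b}$ sum to at most $1$ over all records. Assume the conclusion of Lemma~\ref{lem:key} for this family.

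Let $\sigma$ be a sequence with positive loss. Delete every input that is not believed when it arrives. This keeps the loss and does not increase the optimum. Let $T$ inputs remain, with optimum $k$. Each step strictly decreases the sum of the level indices over an optimal solution, so $T\le Rk$.

The run has a record. The map $f_0$ sends the rank of each world to its initial level index. The maps $f_t^+$ and $f_t^-$ send the level indices of the models and of the countermodels of $\alpha_t$ to their indices after step $t$. By \IC1 and \IC2 these maps are well defined and strictly increasing, and by \ICs{desc} all indices stay at most $R$. For this record, $g_\omega(\kappa(\omega))$ is the final level index of $\omega$. As $g_\omega$ is strictly increasing and non-negative, we have $y(\omega)\le\kappa(\omega)$, with equality for every admitted world. Hence the loss is at most
\[
Rk(\log(2m)+6R+6)+n+3\le Rk(\log m+6R+9).\qedhere
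\]
\end{proof}

\subsection{Other Measures of Information}

One may hold that some worlds are more costly to admit than others, as in Levi's account of informational value \cite{Levi}. Let $w$ assign a positive weight to each world. Define the \emph{$w$-loss ratio} by using total weight in place of cardinality, in both $\loss$ and $\opt$. A polynomial bound survives, however unequal the weights are.

\begin{proposition}\label{prop:weights}
For every $w$ and every non-empty $K\subseteq\Omega$ there is a ranking function $\kappa$ with $\mods\kappa=K$ from which the $w$-loss ratio of ranking contraction on $\A$ is at most $86\,n^4\log(2m)$.
\end{proposition}

The proof is given in the appendix.

\section{A Matching Lower Bound}\label{sec:lower}

None of the three factors in Theorem~\ref{thm:upper} can be avoided by an operator that satisfies \IC2.

\begin{theorem}\label{thm:lower}
Let $n\ge24$, $m\ge2^n$, $\ell\ge1$ and $\ell\log m\le2^{n/2}$. There are a repertoire $\A$ with at most $m$ elements and a total preorder $\le$ of height $\ell$ with the following property. Every operator satisfying \IC2 has loss ratio at least $\ell n\log(m)/768$ on $\A$ from every state that refines $\le$. For $\ell=1$ this holds without \IC2.
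\end{theorem}

The proof is in the appendix. The case $\ell=1$ is a statement about online hitting sets, for which we claim no priority. Bounds of this form with an additional doubly logarithmic denominator are proved in \cite{AAABN} and, for randomized algorithms, in \cite{Levin}. What is specific to contraction is the factor $\ell$. An agent who obeys \IC2 can be made to pay the full price again on each level of her initial preorder.

\section{Principles that Force Exponential Loss}\label{sec:exp}

In this section let $n\ge9$ and $M=2^{\lfloor(n-1)/4\rfloor}$. A \emph{cube} is the set of models of a consistent conjunction of literals. Let $\A_0$ contain one formula $\alpha_S$ with set of countermodels $S$ for each $S\subseteq\Omega$ that is a cube or has between one and four elements. These formulas can be taken to be conjunctions of at most four clauses, and
\[
|\A_0|\le3^n+2^{4n}\le2^{4n+1}.
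\]

\begin{definition}[wasteful]
An operator is \emph{wasteful} if, for every state $\Psi$ that believes some literal, there is a sequence $\sigma$ over $\A_0$ with $\opt(\Psi,\sigma)\le2$ and $\loss(\Psi,\sigma)\ge M$.
\end{definition}

The loss ratio from such a state is then at least $M/2\ge2^{n/4-2}$. In particular, no way of breaking ties can help a wasteful operator.

\subsection{Three Sources of Waste}

A \emph{configuration} consists of a state $\Psi$, a non-tautological $\alpha\in\Bel(\Psi)$ and three worlds:
\[
b\in\min(\mods{\neg\alpha},\le_\Psi),\qquad
x\in\mods{\neg\alpha}\text{ with }b<_\Psi x,\qquad
y\in\mods\alpha\setminus\mods\Psi .
\]
Each of the following principles is required of all configurations.
\begin{description}
\item[\normalfont\ICs{stay}] if $y\le_\Psi b$, then $y<_{\Psi\div\alpha}x$\\
\emph{Explanation:} The remaining countermodels stay behind all models that were at least as plausible as the admitted worlds.
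\item[\normalfont\ICs{jump}] $x<_{\Psi\div\alpha}y$\\
\emph{Explanation:} The remaining countermodels pass all excluded models.
\item[\normalfont\ICs{cut}] if $y<_\Psi b$, then $y<_{\Psi\div\alpha}x$; otherwise $x<_{\Psi\div\alpha}y$\\
\emph{Explanation:} The remaining countermodels cut in at the former position of the admitted worlds.
\end{description}

\begin{proposition}\label{prop:waste}
An operator is wasteful if it satisfies \ICs{stay}, or \ICs{jump}, or \ICs{cut} together with \IC1 and \IC2.
\end{proposition}
\begin{proof}
Let $\Psi$ believe a literal. If some cube $C$ disjoint from $\mods\Psi$ has at least $M$ minimal elements, then the single input $\alpha_C$ suffices. So assume that there is no such cube.

Since $M^4\le2^{n-1}$, there is a cube $C_0$ of size $M^4$ disjoint from $\mods\Psi$. Split it into $M$ cubes of equal size. One of them, $C_1$, contains no minimal element of $C_0$. In the same way, $C_1$ contains a cube $C_2$ of size $M^2$ without minimal elements of $C_1$. Split $C_2$ into $M$ cubes of size $M$. Each of them has a minimal element $x_i$ and a non-minimal element $y_i$. Choose $p$ minimal in $C_0$ and $p'$ minimal in $C_1$. We obtain distinct worlds outside $\mods\Psi$ with
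\[
p<_\Psi p'<_\Psi x_i<_\Psi y_i\qquad(i\in[M]).
\]
In the three cases below, $<$ refers to the current state, and \emph{presenting} $S$ means contracting by $\alpha_S$.

\smallskip\noindent\emph{The case of \ICs{stay}.}
Let $h$ be maximal among $y_1,\dots,y_M$. Let $X$ be the set of those $x_i$ that are not yet admitted. We maintain that all elements of $X$ are strictly below $h$. Take a currently maximal element $b$ of $X$ and present $\{b,h\}$. Only $b$ is admitted. Every other $z\in X$ had $z\le b$, so it stays strictly below $h$ by \ICs{stay}. After $M$ steps the loss is $M$, and $\{h\}$ is a solution.

\smallskip\noindent\emph{The case of \ICs{jump}.}
Put $x_0=p'$. Let $h_t=y_1$ for even $t$ and $h_t=y_2$ for odd $t$. For $t=0,\dots,M-1$, present $S_t=\{x_t,x_{t+1},h_t\}$. We claim that step $t$ admits exactly $x_t$. This is clear for $t=0$. Suppose that it holds up to some $t<M-1$. In step $t$, the world $x_{t+1}$ is a non-minimal countermodel, while $x_{t+2}$ and $h_{t+1}$ are excluded models of the input. By \ICs{jump}, $x_{t+1}$ becomes the unique least element of $S_{t+1}$. This proves the claim. The loss is $M$, and $\{y_1,y_2\}$ is a solution.

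\smallskip\noindent\emph{The case of \ICs{cut}.}
Put $h=x_M$ and $h'=y_M$. We play rounds $i=1,\dots,M-1$. Before round $i$ we maintain two excluded worlds $p$ and $p'$ such that
\[
p<p'<h,\qquad p'<h',\qquad p'<x_j<y_j\quad(i\le j<M).
\]
Let $F=\{x_j,y_j\mid i<j<M\}$.

First present $\{p',h,x_i,y_i\}$. Only $p'$ is admitted. By \ICs{cut}, the worlds $h,x_i,y_i$ are now strictly above $p$, and strictly below $h'$ and all of $F$. By \IC2 we still have $x_i<y_i$.

Next present $\{p,x_i,y_i,h'\}$. Only $p$ is admitted, and \IC2 preserves $x_i<y_i<h'$. The world $h$ and all of $F$ were above $p$, so by \ICs{cut} they are now strictly above $y_i$. In both steps, \IC1 preserves the order on $F$. Hence the invariant holds for the next round with $x_i,y_i$ in place of $p,p'$. The total loss is $2(M-1)\ge M$, and $\{h,h'\}$ is a solution.
\end{proof}

\subsection{Natural Contraction, Moderate Contraction and Belief Sets}

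\begin{corollary}\label{cor:known}
Every natural contraction and every moderate contraction is wasteful. So is every operator that satisfies \IC1 and for which $\le_\Psi$ depends only on $\Bel(\Psi)$.
\end{corollary}
\begin{proof}
The principle \ICs{nc} implies \ICs{stay}, and \ICs{mc} implies \ICs{jump}. For the last claim, take a configuration with $y\le_\Psi b$, so that $y<_\Psi x$. Let $b_1,\dots,b_r$ be the minimal countermodels of $\alpha$. Contracting $\Psi$ successively by $\alpha_{\{b_1\}},\dots,\alpha_{\{b_r\}}$ yields the belief set of $\Psi\div\alpha$, and hence its preorder. Both $x$ and $y$ are models of all these inputs. So \IC1 gives $y<_{\Psi\div\alpha}x$, and \ICs{stay} holds.
\end{proof}

Thus minimal change of conditional beliefs is incompatible with economy in plain beliefs. The corollary also gives a reason for using epistemic states in contraction. The principles \IC1--\IC4 can be satisfied on belief sets alone, as the trivial operators of \cite{SKB} show, but then the loss ratio is exponential.

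\subsection{Postulates that Determine the Change}\label{sec:decisive}

Natural and moderate contraction arise by adding postulates until only one posterior preorder is left. We now treat all ways of doing so.

A \emph{universal postulate} is a Boolean combination of statements of the forms
\[
\varphi\models\psi\qquad\text{and}\qquad\Psi\div\varphi_1\div\dots\div\varphi_r\models\psi\quad(r\ge0).
\]
Here $\Psi$ is a variable for states, and the formulas are Boolean combinations of metavariables. An operator satisfies the postulate if it is true for all values of the variables. No particular atom is mentioned, so the postulate is meaningful over every finite signature. The contractional forms in \cite{SKB} of the seven principles of Section~\ref{sec:states} are of this kind.

\begin{definition}[decisive]
A set $\mathcal P$ of universal postulates is \emph{decisive} if the following holds over every finite signature. Let $\le$ be a total preorder, and let $\alpha$ be non-tautological and true on its lowest level. Then there is exactly one total preorder $\le'$ such that some operator satisfying $\mathcal P$ has a state $\Psi$ with ${\le_\Psi}={\le}$ and ${\le_{\Psi\div\alpha}}={\le'}$.
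\end{definition}

For example, \IC1 and \IC2 become decisive when either \ICs{nc} or \ICs{mc} is added.

\begin{theorem}[Decisive Postulates are Wasteful]\label{thm:decisive}
Let $\mathcal P$ be a decisive set of universal postulates that contains \textup{(IC1$^{\mathrm{cond}}$)} and \textup{(IC2$^{\mathrm{cond}}$)}. Then every operator over $n\ge9$ atoms that satisfies $\mathcal P$ is wasteful.
\end{theorem}
\begin{proof}
Every configuration has one of five \emph{types}, according to the position of $y$ in $\le_\Psi$:
\[
(1)\ y<b,\qquad(2)\ y\simeq b,\qquad(3)\ b<y<x,\qquad(4)\ y\simeq x,\qquad(5)\ x<y .
\]
Its \emph{outcome} is the comparison of $x$ and $y$ in $\le_{\Psi\div\alpha}$.

\smallskip\noindent\emph{Step 1: The outcome depends only on the type.}
Take a configuration of any operator satisfying $\mathcal P$, over any signature. We pass to a language with two atoms $a$ and $a'$. Let $\pi$ be the substitution that sends $a$ to $\alpha$, and $a'$ to a formula whose models are $x$ and $y$. It induces a map $f$ from $\Omega$ to the four worlds over $\{a,a'\}$ such that $\mods{\pi(\varphi)}=f^{-1}(\mods\varphi)$. The fibres of $f$ are
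\[
\mods\alpha\setminus\{y\},\qquad\{y\},\qquad\mods{\neg\alpha}\setminus\{x\},\qquad\{x\}.
\]
The first contains $\mods\Psi$ and the third contains $b$, so $f$ is onto.

Define an operator over $\{a,a'\}$ on the same states. A state $\Phi$ gets the models $f(\mods\Phi)$, and its contraction by $\varphi$ is $\Phi\div\pi(\varphi)$. Let $\preceq_\Phi$ compare two of the four worlds by the $\le_\Phi$-minimal elements of their fibres. For every set $B$ of these worlds,
\[
f\bigl(\min(f^{-1}(B),\le_\Phi)\bigr)=\min(B,\preceq_\Phi).
\]
So \eqref{eq:agm} holds for the new operator with the preorders $\preceq_\Phi$. As $f$ is onto, a statement of either of the two basic forms holds for the new operator exactly if its image under $\pi$ holds for the old one. Hence the new operator satisfies $\mathcal P$.

In $\preceq_\Psi$, the first fibre alone forms the lowest level, and the other three are ordered like $y$, $b$ and $x$. Thus the type determines $\preceq_\Psi$. By decisiveness over $\{a,a'\}$, applied to the input $a$, the type also determines $\preceq_{\Psi\div\alpha}$. Since $\{x\}$ and $\{y\}$ are fibres, it determines the outcome.

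\smallskip\noindent\emph{Step 2: Constraints on the outcomes.}
By decisiveness, every total preorder over three atoms belongs to a state of some operator satisfying $\mathcal P$. So we may arrange four worlds as we like, put the other four in the lowest level, and choose the countermodels of $\alpha$ among the first four.
\begin{itemize}
\item The outcome of type 1 is not a tie. Otherwise take models $y_1,y_2$ and countermodels $b,x$ with $y_1<y_2<b<x$. Both models would become tied with $x$, contrary to \IC1.
\item The outcome of type 2 is not a tie. Otherwise take a model $y$ and countermodels $b,x_1,x_2$ with $y\simeq b<x_1<x_2$. Both $x_1$ and $x_2$ would become tied with $y$, contrary to \IC2.
\item If type $i\in\{1,2\}$ has the outcome $x<y$, then so has every later type. For fixed $b<x$, take a model $y_1$ of type $i$ and a model $y_2$ of the later type. Then $y_1<y_2$, so \IC1 gives $x<y_1<y_2$ after the contraction.
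\end{itemize}

\noindent\emph{Step 3: Conclusion.}
If type 1 has the outcome $x<y$, then \ICs{jump} holds. Otherwise type 1 has the outcome $y<x$. If type 2 then has the outcome $x<y$, we obtain \ICs{cut}. If it has the outcome $y<x$, we obtain \ICs{stay}. In each case Proposition~\ref{prop:waste} applies.
\end{proof}

\subsection{Separation Theorem}

We collect the results for the repertoire $\A_0$.

\begin{theorem}[Separation Theorem]\label{thm:sep}
Let $n\ge9$, and fix a consistent belief set that contains a literal. All loss ratios below are taken on $\A_0$, from states with this belief set.
\begin{enumerate}[(a)]
\item Ranking contraction has loss ratio at most $4n(n+1)$ from some state. So has an operator that satisfies \IC1--\IC4 and \ICs{ind}.
\item Level contraction, whose states are total preorders and which satisfies \IC1--\IC4, has loss ratio at most $10n(n+1)$ from some state. So has lexicographic contraction applied to believed inputs only.
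\item The loss ratio is at least $2^{n/4-2}$ from every state for natural contraction, for moderate contraction, and for every operator on belief sets that satisfies \IC1.
\item The loss ratio is at least $2^{n/4-2}$ from every state for every operator that satisfies a decisive set of universal postulates containing \textup{(IC1$^{\mathrm{cond}}$)} and \textup{(IC2$^{\mathrm{cond}}$)}.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a) and (b), use Theorem~\ref{thm:upper} and Propositions~\ref{prop:ind} and~\ref{prop:desc} with $\ell=1$ and $\log m\le4n+1$. Part (c) is Corollary~\ref{cor:known}, and (d) is Theorem~\ref{thm:decisive}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

We measured iteration principles for contraction by the beliefs they cost in the long run. Suppose that only the initial belief set is prescribed. Then, in the range of Theorem~\ref{thm:lower}, the principles \IC1--\IC4 and independence cost at most a constant factor in the worst case, and ranking contraction is optimal up to such a factor. If a preorder of height $\ell$ is prescribed, the worst-case ratio under \IC2 grows linearly with $\ell$.

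Completing the principles to a unique rule by universal postulates makes the ratio exponential. Step 1 in the proof of Theorem~\ref{thm:decisive} shows why. A rule fixed in this way sees only how a few worlds are ordered, and cannot see how far apart they are. The economical operators of Section~\ref{sec:upper} use exactly this information.

Several questions remain open. Our good initial states are random objects, and we do not give an explicit construction. We do not know the right power of $n$ in Proposition~\ref{prop:weights}. We have not characterized which non-decisive sets of postulates admit a polynomial ratio. Finally, sequences that mix contraction with revision need a different measure, because revision can exclude an admitted world again.

\appendix
\section{Full Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Scale $w$ so that its least value is $1$. Let $s(\omega)$ be the power of two with $w(\omega)\le s(\omega)<2w(\omega)$. Put $\kappa=0$ on $K$ and $\kappa(\omega)=s(\omega)\xi(\omega)$ elsewhere. Let $Q=20n^2$.

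For each of the at most $2^n$ values $s$ that occur, let $W_s=\{\omega\notin K\mid s(\omega)=s\}$. For each word $u$ over $\A$, possibly empty, define
\[
c_{s,u}(\omega)=\lfloor y_u(\omega)/Q+1/2\rfloor\ \text{ on }W_s,\qquad
c_{s,u}=0\ \text{ elsewhere},\qquad
b_{s,u}=n+1+|u|\log(2m).
\]
The numbers $2^{-b_{s,u}}$ sum to at most $1$. Fix $\xi$ so that the conclusion of Lemma~\ref{lem:key} holds for this family.

Given $\sigma$, take $v$ from Lemma~\ref{lem:word} and put $D=|v|$. Then $D\le2n\,w(H)$ for every solution $H$. An admitted world $\omega$ has $s(\omega)\le\kappa(\omega)=y_v(\omega)\le D$. So only values $s\le D$ matter. Fix such a value.

We shorten $v$ by random sampling, a standard device \cite{Alt}. Repeat each letter of $v$ exactly $Q$ times, and keep each copy independently with probability $1/s$. Call the resulting word $u$. For $\omega\in W_s$, the variable $y_u(\omega)$ is binomial with mean $Qy_v(\omega)/s\le Qn$. By Bernstein's inequality, it deviates from its mean by at least $Q/2$ with probability at most
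\[
2\exp\Bigl(-\frac{Q^2/4}{2Qn+Q/3}\Bigr)\le2e^{-2n}.
\]
The sum of these probabilities over $W_s$ is less than $1/2$. By Markov's inequality, $|u|>2QD/s$ has probability at most $1/2$. Hence there is a word $u$ with $|u|\le2QD/s$ and
\[
|y_u(\omega)/Q-y_v(\omega)/s|<1/2\qquad\text{for all }\omega\in W_s .
\]
On $W_s$ we have $y_v/s\le\xi$, with equality at the admitted worlds. As $\xi$ is integer-valued, it follows that $c_{s,u}\le\xi$, with equality at the admitted worlds of $W_s$. Their number is therefore at most
\[
2n+4+2Q(D/s)\log(2m)\le42n^2(D/s)\log(2m).
\]
Their total weight is at most $42n^2D\log(2m)$.

There are at most $n$ powers of two with $2^{-n}D<s\le D$. All worlds with $s(\omega)\le2^{-n}D$ together weigh at most $D$. Hence the admitted worlds weigh at most $43n^3D\log(2m)\le86n^4\log(2m)\,w(H)$.
\end{proof}

The proof of Theorem~\ref{thm:lower} uses a game on a family of sets. In each round, an adversary names a set that contains no marked point, and her opponent marks one point of it. Initially no point is marked.

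\begin{lemma}\label{lem:game}
Let $q$ be a positive multiple of $4$ and let $d\ge1$. There is a family of fewer than $2^{q+d+1}$ non-empty subsets of a set $P$ of size $q2^{6d}$ on which the adversary can play $dq/4$ rounds so that, at all times, the sets named so far have a common point.
\end{lemma}
\begin{proof}
We first need a map $\Gamma:[q]\times[32]\to[q]$ such that $|\Gamma(A\times[32])|\ge3q/4$ whenever $|A|\ge q/4$. It exists by the usual argument for expanders \cite{Pin}. If a map fails, there are sets $A$ and $B$ of size $q/4$ with $\Gamma(A\times[32])\cap B=\emptyset$. For a uniformly random map this has probability at most $4^q(3/4)^{8q}<1$.

Let $P=[q]\times[32]^d\times\{0,1\}^d$. A point $(j_0,e,z)$ defines a walk by $j_i=\Gamma(j_{i-1},e_i)$. We say that the point \emph{extends} a binary word $u$ if $u$ is a prefix of $z$. For $1\le|u|\le d$ and $A\subseteq[q]$, let $S(u,A)$ be the set of points that extend $u$ and have $j_{|u|}\in A$. The family consists of the non-empty sets of this form.

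The adversary plays $d$ phases of $q/4$ rounds. Before phase $i$ she has a word $u$ of length $i-1$ that is extended by at most $q/2$ marked points, and a set $A_{i-1}\subseteq[q]$ of size at least $q/4$. Initially $u$ is empty and $A_0=[q]$. She appends a bit to $u$ so that at most $q/4$ marked points extend the new word. In each round of the phase she names $S(u,A)$, where
\[
A=\Gamma(A_{i-1}\times[32])\setminus\{j_i(p)\mid p\text{ is marked and extends }u\}.
\]
The named set contains no marked point. Up to the end of the phase, at most $q/2$ marked points extend $u$, so $|A|\ge q/4$. Let $A_i$ be the last set $A$ of the phase. Then the conditions for the next phase hold.

It remains to find a common point in any round of phase $i$. Choose $j_i$ in the current set $A$. Going backwards, choose $j_{r-1}\in A_{r-1}$ and $e_r$ with $\Gamma(j_{r-1},e_r)=j_r$, for $r=i,\dots,1$. Within each phase the sets $A$ only shrink. So any point that extends $u$ and whose walk begins in this way lies in all sets named so far.
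\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use Lemma~\ref{lem:game} with $d=\lfloor n/12\rfloor$ and $q=4\lfloor(\log m)/16\rfloor$. Then $\ell|P|\le2^n/4$. So we can partition $\Omega$ into levels $L_0,\dots,L_\ell$ such that $L_0$ is a singleton and each other level $L_i$ contains a copy $P_i$ of $P$. For each $i\in[\ell]$ and each set $S$ of the family on $P_i$, let $\A$ contain a formula whose set of countermodels is
\[
S\cup L_{i+1}\cup\dots\cup L_\ell .
\]
Since $\log m\ge n\ge24$, we have $\log|\A|\le n/2+(\log m)/4+n/12+1\le\log m$.

Let the operator satisfy \IC2, and let $\Psi$ refine the preorder with these levels. We play the game on $P_1,\dots,P_\ell$ in turn. Whenever the adversary names a set $S\subseteq P_i$, we contract by the corresponding formula.

We claim that this contraction admits no world $\omega\in L_{i+1}\cup\dots\cup L_\ell$. Let $p\in P_i$ be a common point of the sets named so far in game $i$, including $S$. Both $p$ and $\omega$ are countermodels of the present input and of all earlier inputs. Initially $p<_\Psi\omega$, and \IC2 has preserved this. So $\omega$ is not a minimal countermodel, which proves the claim. For $\ell=1$ the claim is vacuous, and \IC2 is not used.

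After the contraction, some countermodel of the input is a model of the agent's beliefs. By the claim, applied to this and all earlier steps, it lies in $S$. The opponent marks it. In this way $\ell dq/4$ distinct admitted worlds are marked, and
\[
\frac{\ell dq}{4}\ge\ell\cdot\frac n{24}\cdot\frac{\log m}{32}=\frac{\ell n\log m}{768}.
\]
A common point of the sets named in the last game is a countermodel of every input. So the optimum is $1$.
\end{proof}

\end{document}
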